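# The Minimax Theorem for Lexicographic Differential Games is a Determinacy Axiom

Claude

*Autonomous unpublished manuscript*

We study zero-sum differential games whose vector cost is ordered lexicographically. With one criterion, the existence of the value under the Isaacs condition is classical. We show that with two criteria it can depend on the axioms of set theory. We construct a linear-quadratic game, with rational coefficients, controls in simplices and indefinite costs, which has a value in non-anticipative strategies if and only if there exists a non-constructible real. Other such games have a value if and only if determinacy holds at a prescribed level of the projective hierarchy. We then identify the axiom behind the general minimax theorem. All lexicographic games with separated dynamics have a value in Pshenichnyi's $\varepsilon$-strategies, with decision times allowed to accumulate, if and only if a class of projective games of continuously coded length is determined. By a theorem of Neeman, this follows from a large cardinal hypothesis.

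*Keywords:* Lexicographic order, differential games, value, determinacy, independence.

*2020 Mathematics Subject Classification:* 49N70, 91A23, 49K35, 03E60, 03E35.

## 1. Introduction

For two vectors of $\mathbb R^n$, write $x\prec y$ if they differ and $x$ is the smaller one at the first coordinate where they do. Write $x\lesssim y$ if $x\prec y$ or $x=y$. This lexicographic order describes a player who has several criteria, ranked by priority.

Two such players control the system

$$\dot x=f(t,x,u),\qquad \dot y=g(t,y,v),\qquad t\in[t_0,T],\tag{1}$$

from a given initial state. The controls are measurable, with values in compact metric spaces $U$ and $V$. The functions $f,g$ are bounded, continuous, and Lipschitz in time and state. Player 1 chooses $u$ to minimize, and Player 2 chooses $v$ to maximize, the cost

$$J(u,v)=\int_{t_0}^T h(t,x,u,y,v)\,dt+l(x(T),y(T))\in\mathbb R^n,\tag{2}$$

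where $h$ and $l$ are continuous. We call this a *lexicographic differential game*. For one criterion, the following is a special case of the existence theorem in [7].

**Theorem 1.1.** (Elliott-Kalton) *Let $n=1$, let $h$ and $l$ be locally Lipschitz in time and state, uniformly in the controls, and let $h=h'(t,x,u)-h''(t,y,v)$. Then the game has a value in non-anticipative strategies.*

Caroff and Serea [5] raised the question of the value and of saddle points for $n\ge2$. They treated it without strategies, through a lexicographic version of Sion's theorem. That approach meets an obstruction which goes back to Fishburn [9]. For $\Phi(u,v)=(uv,u)$ on $[-1,1]^2$ one has

$$\max_v\min_u\Phi=(0,-1)\prec(0,0)=\min_u\max_v\Phi .$$

Thus Theorems 5.3 and 5.4 of [5] need additional hypotheses. So does Theorem 6.5(2) there, as one sees by taking $\dot x=u$, $\dot y=v$ and $l=\Phi$ on the reachable set.

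In this example the players do not observe each other. With perfect information, lexicographic games on graphs do have a value: see [4] for Borel objectives and [6] for stochastic reachability and safety objectives. It is therefore natural to expect a lexicographic version of Theorem 1.1, at least for simple data. Our first result shows that the usual axioms of mathematics (ZFC) cannot settle this, even for one fixed game.

Call a game *linear-quadratic* if:

- $U$ and $V$ are simplices, and (1) reads $\dot x=Bu$, $\dot y=Cv$;
- $h=h'(x,u)-h''(y,v)$, and $h',h'',l$ are polynomials of degree at most two;
- the coefficients, the horizon and the initial state are rational.

No convexity of the costs is assumed. Such a game is specified by finitely many integers, and Theorem 1.1 applies to each of its criteria.

**Theorem 1.2.** *One can construct linear-quadratic games with two criteria which have the following properties, provably in ZFC.*

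(i) *The game $\Gamma_0$ has a value if and only if there exists a non-constructible real. Hence, if ZFC is consistent, it neither proves nor refutes that $\Gamma_0$ has a value.*

(ii) *For each $k\ge1$, the game $\Gamma_k$ has a value if and only if all $\boldsymbol\Sigma^1_k$ games are determined.*

(iii) *For each sentence $\varphi$ of second-order arithmetic, the game $\Gamma_\varphi$ has a value. This value is $(0,0)$ if $\varphi$ is true and $(0,1)$ if $\varphi$ is false.*

*These statements hold for non-anticipative strategies, and also for $\varepsilon$-strategies with either player leading.*

The strategies are defined in Subsection 2.2. By (ii), a minimax theorem covering just the linear-quadratic games implies projective determinacy. Our second result finds the exact axiom for the general theorem. This axiom, denoted by (CD), asserts the determinacy of the projective games of continuously coded length described in Subsection 2.4.

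**Theorem 1.3.** *The following are equivalent in ZFC.*

(i) *Every game (1)-(2), with any number of criteria, has a value in $\varepsilon$-strategies, whichever player leads.*

(ii) *Every game (1)-(2) with two criteria has a value in $\varepsilon$-strategies when Player 2 leads.*

(iii) *The axiom* (CD) *holds.*

Consequently, the lexicographic minimax theorem is false in Gödel's constructible universe, and true under the large cardinal hypothesis of Theorem 2.4.

The proofs use several earlier ideas. Games of continuously coded length are due to Steel [19], and their determinacy is studied in [19, 15, 16]. The exchange of projective quantifiers for additional rounds is folklore; see [1]. Storing a Turing tape in a Cantor set follows Moore [13], and running an infinite computation in finite time follows Asarin and Maler [2]. The closest precedent that we know for Theorem 1.2 is due to Finkel [8], who showed that the determinacy of games specified by one-counter Büchi automata is equivalent to effective analytic determinacy. For differential games with real-valued payoffs inside hybrid programs, see [17]. We know of no earlier independence result for the value of a differential game. The new mechanism is that a first criterion of value zero enforces the rules of a transfinite game exactly, while the second criterion records its winner.

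Section 2 introduces the strategies and the discrete games. Section 3 derives the minimax theorem from (CD). Section 4 encodes computations by quadratic penalties. Theorem 1.2 is proved in Section 5, and the proof of Theorem 1.3 is completed in Section 6.

## 2. Preliminaries

### 2.1. Infimum of a set

With the lexicographic order, $[-\infty,+\infty]^n$ is a dense total order in which every subset has an infimum and a supremum. All infima and suprema are taken there. A different convention is used in [5]; Theorem 1.2 holds for both (Remark 5.4). We put

$$\mathbf 0=(0,0),\qquad \mathbf e=(0,1).$$

### 2.2. Strategies and values

Let $\mathcal U$ and $\mathcal V$ be the sets of controls, identified when equal almost everywhere. They are Polish spaces for convergence in measure, and $J$ is continuous on $\mathcal U\times\mathcal V$. We consider three settings.

In the first, a strategy of Player 1 is a *non-anticipative* map $\alpha\colon\mathcal V\to\mathcal U$. This means that $v=v'$ on $[t_0,t]$ implies $\alpha(v)=\alpha(v')$ on $[t_0,t]$. Its plays are the pairs $(\alpha(v),v)$. Strategies of Player 2 are defined symmetrically.

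The other two settings follow Pshenichnyi [18]. One of the players is the *leader*. At stage $\xi$ the leader announces a time $t_{\xi+1}\in(t_\xi,T]$ and a control on $[t_\xi,t_{\xi+1}]$. The other player then chooses a control on this interval. We allow the decision times to accumulate: at a limit stage, play resumes from $t_\xi=\sup_{\eta<\xi}t_\eta$. It ends when $t_\xi=T$, which happens at a countable stage. An *$\varepsilon$-strategy* prescribes a player's moves as a function of the preceding moves.

In each setting strategies are pure, and no measurability is imposed on them. We define

$$\Lambda_1=\inf_{\text{strategies of }1}\ \sup_{\text{their plays}}J,\qquad \Lambda_2=\sup_{\text{strategies of }2}\ \inf_{\text{their plays}}J .$$

The game *has a value* if $\Lambda_1=\Lambda_2$.

The following notions let us treat the three settings together. A *grid* is a closed well-ordered set $\Theta\subset[t_0,T]$ containing $t_0$ and $T$. A map from one player's controls to the other's is *$\Theta$-causal* if, for each $t\in\Theta$, its output up to time $t$ depends only on its input up to time $t$. It is *$\Theta$-delayed* if, for $t<T$, this input even determines the output up to the next point of $\Theta$.

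**Lemma 2.1.** *In each setting, every $\Theta$-delayed map can be played as a strategy. Conversely, every strategy induces a $\Theta$-causal map whose plays are plays of that strategy.*

**Proof.** A $\Theta$-delayed map is non-anticipative, so it can be used in the first setting and by the follower. A leader uses it by announcing the successive intervals of $\Theta$. For the converse, let the opponent play a fixed control, announced along $\Theta$ if the opponent leads, and record the response. $\square$

### 2.3. Games with finitely many rounds

We refer to [11, 14] for the set theory. Let $\mathcal C=\{0,1\}^{\mathbb N}$, whose elements are called reals. For $A\subset\mathcal C^m$, the game $G(A)$ has $m$ successive rounds. In round $i$, players I and II alternately choose the bits of a real $s^i$, with I choosing those of even index. The play is won by I if $(s^1,\dots,s^m)\in A$, and by II otherwise.

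A player *wins the game* if he has a winning strategy, and the game is *determined* if one of the players wins it. For $A\subset\mathcal C\times\mathcal C^m$, we denote by $A_r$ the section at $r\in\mathcal C$. We allow $m=0$, in which case I wins $G(A_r)$ if $r\in A$ and II wins it otherwise.

We call a set *definable* if it is defined by a formula of second-order arithmetic without parameters. The projective sets are the sections of definable sets. Let $\mathrm{Det}(k)$ be the statement that $G(A)$ is determined for every $\boldsymbol\Sigma^1_k$ set $A\subset\mathcal C$. The statement $\mathrm{Det}(1)$ holds if there is a measurable cardinal [12]. It implies the existence of $0^\#$, which is a non-constructible real [10].

A set $F$ is $\Sigma^0_2$ if there is an oracle Turing machine such that $s\in F$ exactly when, for some integer input, the machine with oracle $s$ never halts. The next two lemmas are standard.

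**Lemma 2.2.** *From a definition of $A\subset\mathcal C\times\mathcal C^m$ one can compute $m'>m$ and a $\Sigma^0_2$ set $F\subset\mathcal C\times\mathcal C^{m'}$ such that, for every $r$, a player wins $G(A_r)$ if and only if he wins $G(F_r)$.*

**Proof.** Write the definition as $\exists r_1\forall r_2\cdots\forall r_{2p}\,F_0$, with $r_i\in\mathcal C$ and $F_0$ of class $\Sigma^0_2$. This is the usual normal form, with the last variable in $\mathbb N^{\mathbb N}$ coded by a real with infinitely many ones. Add $2p$ rounds. Let $r_i$ consist of the bits of I in the $i$-th new round if $i$ is odd, and of those of II if $i$ is even. If the position after round $m$ belongs to $A_r$, then I wins the remaining game. Otherwise II does. $\square$

**Lemma 2.3.** *For each $k\ge1$ there is a definable set $A^k\subset\mathcal C^3$ such that II does not win $G(A^k)$, and I wins it if and only if $\mathrm{Det}(k)$ holds.*

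**Proof.** Let $S\subset\mathcal C\times\mathcal C$ be a definable set whose sections are exactly the $\boldsymbol\Sigma^1_k$ sets. The bits of II in round 1 form a real $r$. With his first bit in round 2, I chooses a side in the game $G(S_r)$. This game is played in round 3, where the first bit is discarded if I has chosen to move second. Let $A^k$ be the set of plays in which the side chosen by I wins.

Then I wins $G(A^k)$ exactly when every $G(S_r)$ is determined. A winning strategy of II would give, for some $r$, winning strategies for both sides of $G(S_r)$, which is impossible. $\square$

### 2.4. Games of continuously coded length

The game $H(A)$ is played in transfinitely many stages. At stage $\xi$, II either stops or plays a pair $(n_\xi,r_\xi)\in\mathbb N\times\mathcal C$ whose *label* $n_\xi$ has not been used before. Then I answers with $r'_\xi\in\mathcal C$. Since labels are not repeated, II stops at a countable stage.

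The play is coded by a real which lists the labels used, their order, and the moves attached to them. It is won by I if this code belongs to $A$. These games are a version, with real moves, of those of Steel [19]. The axiom in Theorem 1.3 is:

**(CD)** *The game $H(A)$ is determined for every projective set $A\subset\mathcal C$.*

**Theorem 2.4.** (Neeman [16]) *Assume that there is an iterable model with a class of indiscernible Woodin cardinals, in the sense of* [16]. *Let $D$ be a set of countable sequences of integers which is $\Pi^1_1$ in the codes. Then the game of length $\omega_1$ on the integers, won by I if and only if some proper initial segment of the play belongs to $D$, is determined.*

The conclusion of this theorem implies (CD). Indeed, a real move can be made in $\omega$ integer moves. The real parameter in the definition of $A$ is removed by letting II choose it and I choose a side, as in Lemma 2.3. The projective quantifiers are removed by final rounds, as in Lemma 2.2.

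## 3. The minimax theorem

**Theorem 3.1.** *Assume* (CD). *Then every game (1)-(2) has a value in $\varepsilon$-strategies, whichever player leads.*

**Proof.** By symmetry we may suppose that Player 2 leads. Two $\varepsilon$-strategies have a common play, so $\Lambda_2\lesssim\Lambda_1$. Suppose that $\Lambda_2\prec\lambda\prec\Lambda_1$ for some $\lambda$.

Fix Borel surjections $r\mapsto(t(r),v(r))$ from $\mathcal C$ onto $[t_0,T]\times\mathcal V$ and $r\mapsto u(r)$ from $\mathcal C$ onto $\mathcal U$. Fix also an enumeration of the rationals. We interpret stage $\xi$ of $H$ as the choice of $t_{\xi+1}=t(r_\xi)$ and of the controls $v(r_\xi)$, $u(r'_\xi)$ on $[t_\xi,t_{\xi+1}]$. We impose two rules on II:

- the $n_\xi$-th rational lies strictly above $t_\xi$ and strictly below $t_{\xi+1}$;
- he stops only when $t_\xi=T$.

Every move of the leader can be coded in accordance with these rules, and its label is automatically new.

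Let $A$ be the set of codes of plays in which II breaks a rule, or in which the resulting controls satisfy $J\lesssim\lambda$. This set is projective. A winning strategy of I in $H(A)$ gives an $\varepsilon$-strategy showing that $\Lambda_1\lesssim\lambda$. A winning strategy of II gives one showing that $\Lambda_2\gtrsim\lambda$. Both are contradictions. $\square$

**Remark 3.2.** Theorem 3.1 has no analogue for non-anticipative strategies on both sides. Take $\dot x=u$ and $\dot y=v$ in $[-1,1]$, equal initial states, and $J=((x(T)-y(T))^2,0)$. By copying $v$, Player 1 obtains $\Lambda_1=\mathbf 0$. Let Player 2 play $v\equiv-1$ if $u=1$ on some initial interval, and $v\equiv1$ otherwise. Then $J_1>0$ in every play, so $\Lambda_2\gtrsim(0,+\infty)$.

Here both players win by reacting instantaneously, as in [3]. This effect plays no part in Theorem 1.2, where the value fails to exist because neither player can win.

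**Remark 3.3.** If the leader must reach $T$ in finitely many stages, the game in the proof above becomes open, hence determined in ZFC. But the leader can then react only finitely often. Theorem 1.3 concerns the protocol without this restriction.

## 4. Quadratic penalties and machines

### 4.1. Polyhedral constraints

Let $Z$ be a finite union of polytopes with rational vertices in the space $\mathbb R^N\times\mathbb R^N$ of positions and velocities. List the vertices $(x^i,w^i)$, polytope by polytope. Write $i\sim i'$ if two indices come from the same polytope. On the simplex $U$ of probability vectors $(u_i)$, define

$$Bu=\sum_iu_iw^i,\qquad q(x,u)=\Big|x-\sum_iu_ix^i\Big|^2+\sum_{i\not\sim i'}u_iu_{i'}\ \ge0,\tag{3}$$

where the last sum is over ordered pairs. Consider the system $\dot x=Bu$ on $[0,T]$.

**Lemma 4.1.** (i) *If $\int_0^Tq\,dt=0$, then $(x,\dot x)\in Z$ almost everywhere. Conversely, there is a Borel map $\pi\colon Z\to U$ such that every absolutely continuous curve with $(x,\dot x)\in Z$ almost everywhere is generated by the control $u=\pi(x,\dot x)$, along which $q=0$.*

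(ii) *Let $T\ge4$, and let $\tau$ be a coordinate with $\tau(0)=0$ such that $0\le\tau\le T$ and $\dot\tau=1$ on $Z$. Let $\theta\ge0$. Let $z$ be a coordinate such that, on each polytope, either $\dot z=0$, or $0\le\dot z\le1$ and $\tau\le\theta$. Then, for every control, $0\le\dot z\le1$ almost everywhere, and*

$$\dot z\le T\,q(x,u)\quad\text{almost everywhere on }[\theta+1,T].$$

**Proof.** (i) We have $q=0$ exactly when $u$ is carried by one polytope and $x=\sum u_ix^i$. For $\pi$, take the barycentric coordinates of least norm in the first polytope containing the given point.

(ii) For every control, $\tau(t)=t$. Let $W$ be the total weight that $u$ gives to the polytopes on which $\dot z$ is not identically zero. Then $0\le\dot z\le W\le1$.

If $1-W\ge1/(2T)$, then $q\ge2W(1-W)\ge W/T$. Otherwise the $\tau$-coordinate of $\sum u_ix^i$ is at most $\theta+1/2$. For $t\ge\theta+1$ this gives $q\ge1/4\ge W/T$. $\square$

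### 4.2. Infinite computations in unit time

**Definition 4.2.** A *machine* consists of a finite directed graph without loops, parallel edges or opposite edges, an initial vertex $p_0$, and integers $k\ge0$, $L\ge1$. Each edge $e$ carries a rational polytope $P_e\subset[0,L]^k\times[0,L]^k$ and a number $o_e\in\{0,1\}$.

A *run* from $z_0\in[0,L]^k$ is an infinite path $e_0,e_1,\dots$ starting at $p_0$, together with points $z_1,z_2,\dots$ such that $(z_j,z_{j+1})\in P_{e_j}$. Its *output* is $\sum_j2^{-j-1}o_{e_j}$.

We realize a machine in continuous time. To each vertex $p$ we attach a mass $\mu_p\in\mathbb R$ and data $D_p\in\mathbb R^k$, and we add an output coordinate $o$. For an edge $e=(p,p')$, *mode $e$* is the following polyhedral condition:

- *Positions:* $\mu_p,\mu_{p'}\ge0$, $\ D_p\in\mu_p[0,L]^k$ and $D_{p'}\in\mu_{p'}[0,L]^k$. All other masses and data vanish.
- *Velocities:* $\dot\mu_p=-1$, $\ \dot\mu_{p'}=\frac12$, $\ (-\dot D_p,2\dot D_{p'})\in P_e$ and $\dot o=o_e$. All other velocities vanish.

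Initially $(\mu_{p_0},D_{p_0})=\frac12(1,z_0)$, and all other coordinates are zero. *Step $j$* is the time interval $[1-2^{-j},1-2^{-j-1}]$.

**Lemma 4.3.** *Suppose that an absolutely continuous curve on $[0,1]$ has this initial value and is in some mode almost everywhere. Then there is a run from $z_0$ such that the curve is in mode $e_j$ almost everywhere in step $j$, and $o(1)$ is the output of the run.*

*Conversely, every run is realized by such a curve, with constant velocity in each step. Up to the end of step $j$, this curve depends only on the run up to $(e_j,z_{j+1})$.*

**Proof.** By continuity, the position constraints of some mode hold at every time. Suppose that at the beginning of step $j$ the only nonzero mass and data are $(\mu_p,D_p)=2^{-j-1}(1,z_j)$. Since $\dot\mu_p\ge-1$, we have $\mu_p>0$ until the end of the step. Hence only edges incident to $p$ are used during it.

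Let $(p'',p)$ be an incoming edge. No edge incident to $p$ enters $p''$. So $\mu_{p''}$ is non-increasing during the step, and therefore remains zero. Thus this edge is used only on a null set.

It follows that only outgoing edges are used, and that all masses other than $\mu_p$ are non-decreasing. At most one of them can be positive while $\mu_p>0$. Hence a single edge $e_j=(p,p')$ is used.

At the end of the step $\mu_p=0$, so $D_p=0$, and $(\mu_{p'},D_{p'})=2^{-j-2}(1,z_{j+1})$ for some $z_{j+1}$. The mean value of $(-\dot D_p,2\dot D_{p'})$ over the step is $(z_j,z_{j+1})$, and it belongs to $P_{e_j}$ by convexity. The first assertion follows by induction.

For the converse, take $(-\dot D_p,2\dot D_{p'})=(z_j,z_{j+1})$ in step $j$. $\square$

### 4.3. Writers and verifiers

We embed $\mathcal C$ in $[0,2/3]$ by

$$\kappa(s)=\sum_{j\ge0}s_j\,2^{-2j-1},$$

and apply $\kappa$ coordinatewise to tuples of reals.

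A *writer* is a machine with $k=0$ and edges

$$0\to1,\quad 0\to1',\quad 1\to2,\quad 1'\to2,\quad 2\to3,\quad 3\to0,$$

where $o_e=1$ only on $0\to1'$. A writer started at vertex $0$ chooses a bit $s_{2j}$ in step $4j$. A writer started at vertex $2$ chooses a bit $s_{2j+1}$ in step $4j+2$. The sum of their outputs is $\kappa(s)$.

**Lemma 4.4.** *Given a $\Sigma^0_2$ set $F\subset\mathcal C^{m+1}$ and $L\ge1$, one can compute a machine with $k=m+3$, called the verifier, with the following properties.*

(i) *For every $c\in[0,L]^{m+1}$ there is a run from $(c,0,0)$ with output zero.*

(ii) *There is a run from $(\kappa(s),0,0)$ with positive output if and only if $s\in F$.*

**Proof.** Simulate the oracle Turing machine defining $F$ by a deterministic finite automaton with $m+3$ binary stacks. The first $m+1$ stacks initially contain the oracle. The last two represent the tape.

Store a stack with content $\sigma$ as $z=\kappa(\sigma)$. Pushing the bit $b$ is the map $z\mapsto z/4+b/2$. Popping $0$ is the map $z\mapsto4z$ on $[0,1/6]$, and popping $1$ is the map $z\mapsto4z-2$ on $[1/2,2/3]$. Each transition is therefore an edge whose polytope is the graph of an affine map over a box. Give these edges output $1$, and give the halting state no outgoing edge.

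Add an initial vertex with two edges of output $0$. The first is a loop which pushes $1$ on a tape stack and leaves the other coordinates unchanged, whatever their values in $[0,L]$. The second starts the simulation, whose input is the number of ones pushed. Finally, divide every edge into three, with the identity relation and the same output on the new edges. This removes loops, parallel edges and opposite edges.

Staying in the initial loop proves (i). A run with positive output must leave the loop after some number of turns. It can then continue forever exactly when the Turing machine does not halt on that input. This proves (ii). $\square$

## 5. Application to linear-quadratic games

Throughout Subsections 5.1 and 5.2, $F\subset\mathcal C\times\mathcal C^m$ is a fixed $\Sigma^0_2$ set, with $m\ge1$. We put $t_0=0$, $T=m+5$ and $K=5mT$.

### 5.1. The controlled dynamics

The state $x$ of Player 1 consists of:

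- a clock and a constant coordinate $a_0$;
- $m$ writers started at vertex $0$, with output coordinates $a_1,\dots,a_m$;
- a vector $c\in\mathbb R^{m+1}$;
- the verifier for $F$, with $L=2T$ and output coordinate $\rho$.

The state $y$ of Player 2 consists of:

- a clock and a constant coordinate $b_0$;
- $m$ writers started at vertex $2$, with output coordinates $b_1,\dots,b_m$;
- a coordinate $d$.

Initially, each machine has mass $1/2$ at its initial vertex, $a_0,b_0\in[0,2]$ are parameters, and all other coordinates vanish. We write $a=(a_0,\dots,a_m)$ and $b=(b_0,\dots,b_m)$.

The following table describes the intended motion. The clocks have velocity $1$, and all coordinates not mentioned have velocity $0$.

| Clock | Player 1 | Player 2 |
|---|---|---|
| $[i-1,i]$, $1\le i\le m$ | writer $i$ is in some mode | writer $i$ is in some mode |
| $[m,m+1]$ | at rest | at rest |
| $[m+1,m+2]$ | $\dot c\in[0,2T]^{m+1}$, and $\dot D_{p_0}=(\dot c/2,0,0)$ in the verifier | at rest |
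| $[m+2,m+3]$ | the verifier is in some mode | at rest |
| $[m+3,m+4]$ | at rest | at rest |
| $[m+4,T]$ | at rest | $\dot d\in[0,1]$ |

These velocities are bounded. We may therefore confine the positions to a rational box containing all points reachable by time $T$ with velocities in their convex hull. Each column then defines a finite union of rational polytopes. Formula (3) gives dynamics $\dot x=Bu$, $\dot y=Cv$ on two simplices, and quadratic penalties $q_1(x,u)$, $q_2(y,v)$.

Put $R_i=\int_0^Tq_i\,dt$. A control of Player $i$ is *legal* if $R_i=0$. By Lemma 4.1(i), legal controls produce exactly the motions in the table. If both controls are legal, the writers produce a play $s=(s^1,\dots,s^m)$ of the discrete game, and $a_i(T)+b_i(T)=\kappa(s^i)$ for $1\le i\le m$.

For arbitrary controls, $\rho$ and $d$ are non-decreasing. Applying Lemma 4.1(ii) with $\theta=m$ and with $\theta=m+3$, we obtain

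$$|b(T)-b(m+1)|^2\le4mT\,R_2,\qquad \rho(T)-\rho(m+4)\le T\,R_1.\tag{4}$$

For the first bound, note that each of the $m$ nonconstant coordinates increases by at most $4$, and also by at most $TR_2$.

### 5.2. Vector cost functional

We define

$$J_1=K(R_1-R_2)+|c(T)-a(T)-b(T)|^2-\rho(T)\,d(T),\qquad J_2=d(T).\tag{5}$$

For rational $a_0,b_0$, this is a linear-quadratic game.

The first criterion obliges Player 1 to load the true play into the verifier. If the verifier produces a positive output, it also obliges Player 2 to keep $d=0$. To make this precise, call a pair $(u,v)$

- *prudent for Player 1* if $R_1=0$, $\ c(T)=a(m+1)+b(m+1)$, and $\rho(T)>0$ whenever $c(T)\in\kappa(F)$;
- *prudent for Player 2* if $R_2=0$, $\ d(T)=1$ when $\rho(m+4)=0$, and $d(T)=0$ otherwise.

Player 1, having played legally up to time $m+1$, can choose at that time a continuation which is prudent whatever Player 2 does. Indeed, $a(m+1)+b(m+1)\in[0,2T]^{m+1}$, and Lemma 4.4 provides the required run. Player 2 has the same possibility at time $m+4$.

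**Lemma 5.1.** (i) *If $(u,v)$ is prudent for Player 1, then $J\lesssim\mathbf e$. If moreover $a_0+b_0=\kappa(r)$ and $J\succ\mathbf 0$, then both controls are legal and $s\notin F_r$.*

(ii) *If $(u,v)$ is prudent for Player 2, then $J\gtrsim\mathbf 0$. If moreover $a_0+b_0=\kappa(r)$ and $J\prec\mathbf e$, then both controls are legal and $s\in F_r$.*

**Proof.** (i) Since $u$ is legal, $a(T)=a(m+1)$. By (4),

$$J_1\le-mT\,R_2-\rho(T)d(T)\le0 .$$

If $J_1=0$, then $v$ is legal, so $d(T)\le1$. Hence $J\lesssim\mathbf e$.

If $J\succ\mathbf 0$, then $J_1=0$ and $d(T)>0$. Thus $v$ is legal and $\rho(T)=0$. By prudence, $c(T)=\kappa(r,s)$ does not belong to $\kappa(F)$.

(ii) By prudence and (4), we have $\rho(T)d(T)\le TR_1$. Therefore

$$J_1\ge(K-T)R_1+|c(T)-a(T)-b(T)|^2\ge0 .$$

As $J_2\ge0$, we get $J\gtrsim\mathbf 0$.

If $J\prec\mathbf e$, then $J_1=0$ and $d(T)<1$. So $u$ is legal, $c(T)=\kappa(r,s)$, and $\rho(m+4)>0$. By Lemma 4.3, the verifier has a run from $(\kappa(r,s),0,0)$ with positive output. Lemma 4.4 gives $s\in F_r$. $\square$

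We use the grid

$$\Theta=\{\,i-2^{-j}:1\le i\le m,\ j\ge0\,\}\cup\{0,1,\dots,T\}.$$

The words *causal* and *delayed* refer to it.

**Proposition 5.2.** (i) *For all $a_0,b_0\in[0,2]$, Player 1 has a delayed map guaranteeing $J\lesssim\mathbf e$, and Player 2 has one guaranteeing $J\gtrsim\mathbf 0$. Every causal map of Player 1 has a play with $J\gtrsim\mathbf 0$, and every causal map of Player 2 has a play with $J\lesssim\mathbf e$.*

*Suppose now that $a_0+b_0=\kappa(r)$.*

(ii) *If I wins $G(F_r)$, then Player 1 has a delayed map guaranteeing $J\lesssim\mathbf 0$. Otherwise every causal map of Player 1 has a play with $J\gtrsim\mathbf e$.*

(iii) *If II wins $G(F_r)$, then Player 2 has a delayed map guaranteeing $J\gtrsim\mathbf e$. Otherwise every causal map of Player 2 has a play with $J\lesssim\mathbf 0$.*

**Proof.** Each choice of bits for a player's writers determines a *canonical* legal control, through the curves of Lemma 4.3 and the map $\pi$ of Lemma 4.1. Up to the end of any step, this control depends only on the bits chosen so far.

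*From discrete strategies to delayed maps.* Fix any strategy of I. Player 1 reads a bit of II as $1$ if the corresponding coordinate $b_i$ increased during the corresponding step, and as $0$ otherwise. She chooses her own bits by the strategy, uses the canonical control, and continues prudently from time $m+1$.

This is a delayed map, and it guarantees $J\lesssim\mathbf e$ by Lemma 5.1(i). If $v$ is legal, the bits are read correctly, so $s$ is consistent with the strategy. If the strategy is winning, the same lemma therefore excludes $J\succ\mathbf 0$.

The construction for Player 2 is the same. He continues prudently from time $m+4$, and Lemma 5.1(ii) applies.

*From causal maps to discrete strategies.* Let $\alpha$ be a causal map of Player 1. For each choice $\mathbf b$ of all the bits of II, let $v_{\mathbf b}$ be the canonical control up to time $m+4$. By causality, the value of $\rho(m+4)$ produced by $\alpha$ does not depend on the continuation. We can therefore complete $v_{\mathbf b}$ so that $(\alpha(v_{\mathbf b}),v_{\mathbf b})$ is prudent for Player 2. Each of these plays has $J\gtrsim\mathbf 0$.

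Suppose that they all have $J\prec\mathbf e$. By Lemma 5.1(ii), each $\alpha(v_{\mathbf b})$ is legal, and the resulting play $s$ belongs to $F_r$. A bit of I is determined by $\alpha(v_{\mathbf b})$ up to the end of the step in which it is chosen. That time belongs to $\Theta$, and $v_{\mathbf b}$ up to that time depends only on the earlier bits of II. So each bit of I is a function of the earlier bits of II, and these functions form a winning strategy in $G(F_r)$.

For a causal map of Player 2, use the canonical controls of Player 1 up to time $m+1$ and complete them prudently. All these plays have $J\lesssim\mathbf e$. If they all have $J\succ\mathbf 0$, then Lemma 5.1(i) gives in the same way a winning strategy of II. $\square$

### 5.3. Existence of the value and saddle points

**Theorem 5.3.** *From a definition of $A\subset\mathcal C^m$ one can compute a linear-quadratic game $\Gamma(A)$ with two criteria such that, in each of the three settings,*

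$$\Lambda_1=\begin{cases}\mathbf 0&\text{if I wins }G(A),\\ \mathbf e&\text{otherwise,}\end{cases}\qquad\qquad \Lambda_2=\begin{cases}\mathbf e&\text{if II wins }G(A),\\ \mathbf 0&\text{otherwise.}\end{cases}$$

*In particular, $\Gamma(A)$ has a value if and only if $G(A)$ is determined. In that case it has a saddle point consisting of delayed maps.*

**Proof.** Apply Lemma 2.2 to $\mathcal C\times A$. Construct the game (5) for the resulting set $F$, with $a_0=b_0=0$. The conclusion follows from Proposition 5.2 and Lemma 2.1. $\square$

**Remark 5.4.** By Proposition 5.2, each player has a strategy whose worst cost is attained and equals $\Lambda_i$. Every other strategy has a play which is at least as bad for that player. So Theorem 5.3 holds for any notion of supremum which is an upper bound and equals the maximum when there is one, and likewise for the infimum. This includes the notions of [5].

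**Proof of Theorem 1.2.** For (ii), take $\Gamma_k=\Gamma(A^k)$, with $A^k$ as in Lemma 2.3.

For (i), let $A^0$ be the union of $A^1$ and the set of plays in which the bits of I in round 2 form a non-constructible real. This set is definable, because the constructible reals form a $\Sigma^1_2$ set. If a non-constructible real exists, I wins $G(A^0)$ by playing it. If every real is constructible, then $A^0=A^1$ and $\mathrm{Det}(1)$ fails, so neither player wins. Take $\Gamma_0=\Gamma(A^0)$. The existence of a non-constructible real is independent of ZFC, if ZFC is consistent, by the theorems of Gödel and Cohen.

For (iii), take $\Gamma_\varphi=\Gamma(A)$ with $A=\{s\in\mathcal C:\varphi\}$. This set is $\mathcal C$ or $\emptyset$ according as $\varphi$ is true or false. $\square$

## 6. Necessity of the determinacy axiom

Theorem 3.1 proves (iii)$\Rightarrow$(i) in Theorem 1.3, and (i)$\Rightarrow$(ii) is trivial. It remains to prove (ii)$\Rightarrow$(iii). Fix a projective set $A$, defined from a real parameter. We construct a game on $[-1,T]$ in which the players exchange messages until time $0$. A game of Section 5 then evaluates the record of their exchange.

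### 6.1. Messages

Enumerate the open intervals $I_j\subset(-1,0)$ with rational endpoints. Let $\psi_j$ be the symmetric tent function on $I_j$ with integral $1$.

Choose a computable family of pairwise disjoint infinite sets $N^*,N^1_j,N^2_j\subset\mathbb N$. Take $\min N^i_j$ so large that $\kappa(s)\le2^{-j}|I_j|^2/4$ for every $s$ supported in $N^i_j$.

Given $r\in\mathcal C$, consider the real which equals $1$ at the first element of $N^i_j$, spells $r$ on its other elements, and vanishes elsewhere. Let $\gamma>0$ be its image under $\kappa$. The *message* of Player $i$ with interval $I_j$ and content $r$ is the arc

$$\zeta(t)=\gamma\,\psi_j(t)\,(1,\gamma)\in\mathbb R^2,\qquad t\in I_j .$$

Its coordinates are $1$-Lipschitz and bounded by $2^{-j}$. Hence the union $E^i$ of $[-1,0]\times\{0\}$ and the graphs of all messages of Player $i$ is compact.

On $[-1,0]$, Player $i$ moves a *signal* $\zeta^i\in\mathbb R^2$, starting from zero, with velocity chosen in $[-1,1]^2$. The coordinates $a_0$ and $b_0$ evolve by

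$$\dot a_0=\min(1,\max(0,\zeta^1_1)),\qquad \dot b_0=\min(1,\max(0,\zeta^2_1)).$$

Initially $a_0=0$, and $b_0$ is the image under $\kappa$ of the parameter of $A$ spelled on $N^*$. Thus $a_0(0),b_0(0)\in[0,2]$. The running cost on $[-1,0]$ is

$$\big(\operatorname{dist}((t,\zeta^1),E^1)-\operatorname{dist}((t,\zeta^2),E^2),\ 0\big).$$

Call the signal $\zeta^i$ *correct* if its graph lies in $E^i$. On a maximal interval where $\zeta^i_1>0$, the ratio $\zeta^i_2/\zeta^i_1$ of a correct signal is continuous, with values in the totally disconnected set $\kappa(\mathcal C)$. It is therefore constant, and the signal is one complete message on this interval.

So the correct signals are exactly those made of messages with disjoint intervals, and equal to zero elsewhere. Each message adds its number $\gamma$ to $a_0$ or $b_0$. If both signals are correct, it follows that

$$a_0(0)+b_0(0)=\kappa(w),$$

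where the real $w$ lists the parameter and all messages of both players.

### 6.2. Reading the record

We read from $w$ a play of $H(A)$. Put $t_0=-1$, and take suprema at limit stages. At stage $\xi$, consider the messages of Player 2 whose intervals begin at or after $t_\xi$. If there is none, II stops. Otherwise we impose two requirements, in this order.

1. There is a first such message, and its content is $1^{n_\xi}0\,r_\xi$ with a new label $n_\xi$. Putting $t_{\xi+1}=t_\xi+2^{-n_\xi-1}$, its interval lies in the first half of $[t_\xi,t_{\xi+1}]$.
2. Player 1 has exactly one message whose interval lies in the second half of $[t_\xi,t_{\xi+1}]$. Its content is $r'_\xi$.

Since the labels are distinct, all these times are at most $0$.

Let $A'$ be the set of $w$ such that either the first failure is a failure of requirement 1, or there is no failure and the code of the resulting play belongs to $A$. The recursion can be described by a real, and $w$ contains the parameter of $A$. Hence $A'$ is definable.

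Apply Lemma 2.2 to $A'$ with $m=0$. On $[0,T]$, the players play the game (5) for the resulting set $F$, with parameters $a_0(0)$ and $b_0(0)$. Its other coordinates are frozen before time $0$, and the signals are frozen afterwards. The costs of the two periods are added.

The substitution $t=\theta^3$ multiplies the dynamics and the running cost by $3\theta^2$, which removes their discontinuity at time $0$. It changes neither the plays nor their costs. We have thus defined a game of the form (1)-(2) with two criteria.

### 6.3. End of the proof of Theorem 1.3

Say that a player *finishes well* if, from time $0$ on, that player uses a delayed map given by Proposition 5.2. This is the map of part (ii) or (iii) when it applies in that player's favour, and the map of part (i) otherwise. Adding the cost of the first period, we obtain two facts.

(a) If Player 2 has a correct signal and finishes well, then $J\prec\mathbf e$ implies that the signal of Player 1 is correct and $w\in A'$.

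(b) If Player 1 has a correct signal and finishes well, then $J\succ\mathbf 0$ implies that the signal of Player 2 is correct and $w\notin A'$.

Assume that the game has a value when Player 2 leads. This value is either $\prec\mathbf e$ or $\succ\mathbf 0$. So one of the following cases occurs.

*Case 1: Player 1 has an $\varepsilon$-strategy all of whose plays satisfy $J\prec\mathbf e$.* We describe a strategy of I in $H(A)$. When II plays $(n_\xi,r_\xi)$, let Player 2 announce the interval $[t_\xi,t_{\xi+1}]$, with a single message satisfying requirement 1. Let Player 1 answer by her strategy.

Consider the continuation in which Player 2 sends no further message and finishes well. By (a), the signal of Player 1 is correct and $w\in A'$. Since requirement 1 never fails, neither does requirement 2. Thus her answer contains exactly one message in the second half of the interval, and I plays its content.

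When II stops, the same continuation shows that the code of the play belongs to $A$. So I wins $H(A)$.

*Case 2: Player 2 has an $\varepsilon$-strategy all of whose plays satisfy $J\succ\mathbf 0$.* His response to the control of Player 1 is non-anticipative. We describe a strategy of II.

At stage $\xi$, suppose that Player 1 has sent the previous moves of I in accordance with requirement 2, and no other messages. Suppose also that the reading of the earlier stages agrees with the play so far. Consider the continuation in which she sends no further message and finishes well. By (b), the signal of Player 2 is correct and $w\notin A'$. As no requirement has failed earlier, requirement 1 does not fail at stage $\xi$. Let II stop or play $(n_\xi,r_\xi)$, according to the reading at this stage.

If II does not stop, Player 1 sends the answer of I in the second half of $[t_\xi,t_{\xi+1}]$. This does not alter the signal of Player 2 before the midpoint, so it does not alter the reading of his move. The reading of each completed stage depends only on the signals up to its end. The induction therefore continues, also through limit stages.

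When II stops, the continuation just considered has no failure and satisfies $w\notin A'$. Hence the code of the play is not in $A$, and II wins $H(A)$.

In both cases $H(A)$ is determined. This proves (CD). $\square$

The games of this section are not linear-quadratic. By Theorem 1.2, the existence of a value for all linear-quadratic games implies projective determinacy. We do not know whether it implies (CD).
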